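\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Sharp Nyquist Bound for Rod Flow Models near a Two-Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{RCb} modeled momentum methods at the edge of stability by \emph{rod flow},
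an ODE that turns a period-two oscillation into a slowly moving object. We
determine how far this idea can be improved in the linearized dynamics near a
two-cycle of heavy ball, or of Adam without bias correction. We allow any ODE,
with any number of state variables, that makes $k$ gradient queries per
evaluation. It must represent the cycle by a rest state that queries the two
endpoints and does not depend on the Hessians there. The (preconditioned) endpoint
Hessians range over all pairs that lie between zero and the stability threshold
and differ by at most $2\kappa/\eta$, where $\eta$ is the learning rate. Suppose
that, to within $\eps$, the ODE has no spurious growth and reproduces the growth
rate of each unstable or nearly undamped mode by its own eigenvalue of frequency
at most $\omega$. We prove that with at least $1/\eps$ coordinates transverse to
the rod,
\[
k\,\bigl(\omega+O(\eps)\bigr)\;\ge\;(1-\delta)\cdot 2\arcsin\min\{\kappa,1\}
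\]
for every fixed $\delta>0$, and we construct flows showing that the constant is
sharp. At momentum $0.9$, the value $\kappa=1$ is a mismatch of about $5\%$ of the
threshold. In the worst case, an accurate two-query model must then oscillate with
a period of about four steps or less. With $d$ transverse coordinates, reproducing
the growth rates to accuracy $1/d$ without oscillation takes $\Theta(d)$ queries.
\end{abstract}

\section{Introduction}

\citet{Cohen21,Cohen22} found that full-batch training spends much of its time at
the \emph{edge of stability}, where the iterates bounce back and forth across a
valley of the loss. Gradient flow cannot describe this motion. Rod flow
\citep{RCa} describes it by joining two consecutive iterates into a segment, which
stands still when the iterates are exactly two-periodic. \citet{RCb} carried the
construction over to momentum methods and Adam.

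Rod flow has two attractive features. Its state is meant to change slowly, and its
vector field needs only two gradients. However, \citet{RCb} report that it loses
accuracy at large momentum, that a backward error correction does not help, and
that it costs too much to replace the optimizer. They leave open the problem of
saying when the approximation fails.

One might hope to repair the model with more auxiliary variables, higher-order
corrections, or a few more gradients. We show that accuracy, slowness and a small
number of gradients are in conflict, already near an exact two-cycle of a quartic
loss. We also find the exact rate at which one can be traded for another.

\subsection{Our Approach}

Each mode of perturbation of a two-cycle has a growth rate and a frequency. A
time-averaged model may discard the frequencies. It should keep the growth rates,
since they decide whether the oscillation persists and how long disturbances last.
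We ask how small a frequency band $[-\omega,\omega]$ suffices to carry those rates.

The answer depends on the mismatch between the Hessians $H_\pm$ at the two ends of
the rod. For momentum $\beta$ and sharpness threshold $S^*$, the relevant scale is
\[
\kappa=\frac{1+\beta}{1-\beta}\cdot\frac{\|H_+-H_-\|}{S^*}.
\]
Thus momentum $0.9$ magnifies the relative mismatch by a factor of $19$.

The lower bound has two parts. First, we build losses on which a rank-two change
of one endpoint Hessian moves a large number of modes from damped to undamped.
Second, we observe that the characteristic polynomial of a $k$-query model has
degree at most $k$ in the size of this change. A Schwarz lemma argument then limits
how many eigenvalues the model can bring into a narrow band.

\subsection{Contributions}

All results concern linearizations at a two-cycle, in the worst case over the
endpoint Hessians. The models and the accuracy requirement are those of
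Definitions~\ref{def:flow} and~\ref{def:faithful}. Write
$\theta_\kappa=\arcsin\min\{\kappa,1\}$.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item The worst growth-rate error of heavy-ball rod flow on undamped modes is
exactly $1-\cos\theta_\kappa$ (Section~\ref{sec:rod}).
\item Every $k$-query flow of accuracy $\eps$ and bandwidth $\omega$ satisfies
$k(\omega+O(\eps))\ge(1-\delta)2\theta_\kappa$ when $d\ge1/\eps$. We assume no
bound on its memory or stiffness, and no symmetry (Section~\ref{sec:lower}).
\item Explicit flows approach the constant $2\theta_\kappa$ as $\eps\to0$, for
$k=2,6,10,\dots$. Bandwidth zero is attained with $O(d)$ queries
(Section~\ref{sec:upper}).
\item For models given by one formula in all dimensions, and unrestricted
mismatch, the bound holds even if only the \emph{leading} growth rate has to be
reproduced (Section~\ref{sec:free}).
\item The lower and upper bounds extend to scalar and per-component Adam without
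bias correction. The per-component example uses coordinates whose second moment
vanishes on the cycle (Section~\ref{sec:adam}).
\end{itemize}

\section{Related Work}

\textbf{Continuous-time models.} Besides rod flow, models of the edge of stability
include central flow \citep{Cohen25} and edge flow \citep{Marion}. \citet{RCc}
derive new rod flows and central flows from the edge coupling of \citet{Litman},
and report good tracking at momentum $0.9$. They also introduce an
\emph{endpoint} form of rod flow, which is the starting point for our upper bound.
These papers construct and test particular models. We know of no earlier lower
bound for a general class of such models.

\textbf{Two-cycles.} Period-two orbits beyond the stability threshold were studied
by \citet{ChenBruna}, and \citet{FongYang} exhibit four-cycles of Adam. The closest
work to our Section~\ref{sec:rod} is \citet{Regis}. It gives the determinant
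formula~\eqref{eq:pencil}, and points out that the Hessian determinant of the edge
coupling misses multipliers that leave the unit disc away from $1$. Our results
measure what it costs a flow to see those multipliers.

\textbf{Tools.} The lower bound is in the spirit of the integral constraints of
\citet{Bode} and the density theorems of \citet{Landau}. Mapping a slit plane to
the disc to exploit stability over an interval of gains is a device from the gain
margin problem \citep{KT}. We apply it to all branches of a root locus at once and
average over the gain. The matrices in our hard instances are compressed
multiplication operators, as in \citet{Sarason}. The ring in
Section~\ref{sec:free} has the alternating bonds of \citet{SSH}, and uses the
familiar gap between Toeplitz and circulant spectra \citep{TE}. The upper bound
uses the linear chain approximation of a delay \citep{MacDonald}.

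\section{Rod Flow near a Two-Cycle}\label{sec:rod}

\subsection{Setup}

Fix $\eta>0$ and $\beta\in(0,1)$. Heavy ball acts on $z=(w,m)$ by
\[
m_{t+1}=\beta m_t+(1-\beta)\nabla L(w_t),\qquad w_{t+1}=w_t-\eta m_{t+1}.
\]
We write this as $z_{t+1}=\Psi(z_t)=z_t+\Phi(z_t)$. Its sharpness threshold is
$S^*=\frac2\eta\cdot\frac{1+\beta}{1-\beta}$. For $w=(x,u)\in\R\times\R^d$ and
symmetric $d\times d$ matrices $H_\pm$, our \emph{test loss} is
\begin{equation}\label{eq:loss}
L(x,u)=S^*\Bigl(\frac{5x^2}{8}-\frac{x^4}{16}\Bigr)
+\frac14\,u^\top\bigl[(1+x)H_++(1-x)H_-\bigr]u .
\end{equation}
Heavy ball has a two-cycle $z_\pm$ with positions $w_\pm=(\pm1,0)$. The gradients
there are $(\pm S^*,0)$, so neither they nor the cycle depend on $H_\pm$. The
Hessians there are $\operatorname{diag}(S^*/2,H_\pm)$.

Put $B_\pm=(1+\beta)I-\eta(1-\beta)H_\pm$. We describe a pair by $H_\pm$ or $B_\pm$
interchangeably. For $\kappa\in(0,\infty]$, let $\cH_d(\kappa)$ be the set of pairs
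with $0\preceq H_\pm\preceq S^*I$ and $\|H_+-H_-\|\le2\kappa/\eta$, in operator
norm. Equivalently,
\begin{equation}\label{eq:class}
\|B_\pm\|\le1+\beta,\qquad\|B_+-B_-\|\le2\kappa(1-\beta).
\end{equation}

Let $J_\pm=D\Psi(z_\pm)$ and $M=J_+J_-$. In the coordinates $(w_t,w_{t-1})$, the
$u$-block of $J_\pm$ is
$\bigl(\begin{smallmatrix}B_\pm&-\beta I\\I&0\end{smallmatrix}\bigr)$, and the
$x$-block has the same form with $0$ in place of $B_\pm$. Taking a block
determinant gives, as in \citet{Regis},
\begin{equation}\label{eq:pencil}
\det(\lambda-M)=(\lambda+\beta)^2\det\bigl((\lambda+\beta)^2I-\lambda B_+B_-\bigr).
\end{equation}
A \emph{mode} is an eigenvalue (or multiplier) $\lambda=e^{2(\gamma+i\theta)}$ of
$M$, with \emph{growth rate} $\gamma$ and \emph{frequency}
$\theta\in(-\pi/2,\pi/2]$. The largest growth rate is $\gamma_1$. Modes,
eigenvalues and zeros are always counted with algebraic multiplicity. Define
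\[
\sigma(s)=e^s+\beta e^{-s},\qquad\xi(s)=\sigma(s)^2 .
\]
By~\eqref{eq:pencil}, $e^{2s}\ne-\beta$ is a mode exactly when $\xi(s)$ is an
eigenvalue of $B_+B_-$. Padding $B_\pm$ with zeros preserves~\eqref{eq:class} and
only adds modes at $-\beta$.

\subsection{The Error of Rod Flow}

The heavy-ball rod flow of \citet{RCb} is
\[
\dot{\bar z}=\tfrac12(\Phi_++\Phi_-),\qquad
\dot\Sigma=\tfrac14(\Phi_+\otimes\Phi_++\Phi_-\otimes\Phi_-)-2\Sigma .
\]
Here $\Phi_\pm=\Phi(\bar z\pm\Delta)$, and $\Delta\otimes\Delta$ is the leading
rank-one part of $\Sigma$. The two-cycle corresponds to the rest state with
$\bar z\pm\Delta=z_\pm$ and $\Sigma=\Delta\otimes\Delta$.

\begin{proposition}\label{prop:rod}
Let $d\ge2$ and $\kappa>0$, and consider pairs in $\cH_d(\kappa)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item Every mode satisfies
$|e^\gamma-\beta e^{-\gamma}|\,|\sin\theta|\le\kappa(1-\beta)$.
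\item The Jacobian of rod flow at its rest state has eigenvalues
$-1\pm\sqrt\lambda$ for each mode $\lambda$. Its other eigenvalues equal $-2$.
\item For a mode with $\gamma=0$, the more slowly decaying of these two
eigenvalues has real part $\cos\theta-1$. The largest such error over the class is
$1-\cos\theta_\kappa$. The class also contains an unstable two-cycle at which rod
flow is exponentially stable.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:rod}. Rod flow stays smooth by damping
oscillatory modes that the optimizer does not damp. We now ask whether another
model could stay smooth without making this error.

\section{Lower Bound for Heavy Ball}\label{sec:lower}

\subsection{Setup}

\begin{definition}\label{def:flow}
A \emph{$k$-query flow}, for $k\ge1$, is an ODE $\dot X=V(X,g_1,\dots,g_k)$ on some
$\R^N$, together with a state $X^*$. Here $g_j=\nabla L(p_j)$, and the query point
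$p_j$ is a function of $(X,g_1,\dots,g_{j-1})$. We require that
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item the functions $V,p_j$ and the state $X^*$ do not depend on $H_\pm$;
\item at $X^*$ we have $V=0$ and $p_j\in\{w_+,w_-\}$, and these functions are
differentiable there.
\end{enumerate}
A query may instead be a Hessian--vector product $g_j=\nabla^2L(p_j)v_j$, where
$v_j$ is a function of the same kind that vanishes at $X^*$. We write
$A=A(H_+,H_-)$ for the Jacobian of the ODE at $X^*$.
\end{definition}

One unit of time is one optimizer step. The flow may depend on $d$, on the
hyperparameters and on the target accuracy. The independence of $X^*$ from $H_\pm$
holds whenever the state is computed from the iterates on the cycle and their
gradients. Rod flow is a $2$-query flow. With the backward error correction of
\citet{RCb} it is a $4$-query flow.

\begin{definition}\label{def:faithful}
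A flow is \emph{$(\eps,\omega)$-faithful} on a class if, for every pair in it:
\begin{enumerate}[label=(F\arabic*),itemsep=0pt,topsep=2pt]
\item every eigenvalue $s$ of $A$ satisfies $\Re s\le\max\{\gamma_1,-1\}+\eps$;
\item each mode with $\gamma\ge-\eps$ can be assigned its own eigenvalue $s$ of $A$
with $|\Re s-\gamma|\le\eps$ and $|\Im s|\le\omega$.
\end{enumerate}
We call $\eps$ the \emph{accuracy} and $\omega$ the \emph{bandwidth}.
\end{definition}

Condition (F1) excludes spurious growth. Condition (F2) asks that the modes which
do not die out be represented slowly. The flow need not reproduce any frequency or
eigenvector, and it may have further eigenvalues outside the band.

\subsection{The Bound}

\begin{theorem}\label{thm:lower}
For $\beta,\delta\in(0,1)$ and $\kappa\in(0,\infty]$ there is
$C=C(\beta,\kappa,\delta)$ with the following property. If $\eps>0$ and
$d\ge1/\eps$, then every $k$-query flow that is $(\eps,\omega)$-faithful on
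$\cH_d(\kappa)$ satisfies
\[
k\,(\omega+C\eps)\;\ge\;(1-\delta)\cdot2\theta_\kappa .
\]
\end{theorem}

For $k=2$ and $\eps\to0$ this says $\omega\ge\theta_\kappa-o(1)$. By
Proposition~\ref{prop:rod}, $\theta_\kappa$ is the highest frequency of an undamped
mode of the optimizer itself. So an accurate two-query flow can remove the
period-two alternation, but in the worst case it cannot average any further.

For $\kappa\ge1$ and fixed $k$, the limit reads $k\omega/\pi\ge1$. The Nyquist rate
of the band is $\omega/\pi$ samples per unit time. Evaluating the vector field at
that rate therefore uses at least one gradient per step, as the optimizer does.
This explains our title, but we do not claim a lower bound for every ODE solver.

\subsection{Root Loci of Low Degree}

The first lemma is the only place where we use the structure of the flow. Let
$k_\pm$ be the number of queries made at $w_\pm$ in the state $X^*$.

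\begin{lemma}\label{lem:degree}
Fix $H_+$ and replace $H_-$ by $H_-+\mu E$, where $E$ is symmetric of rank at most
two. Then $\det(s-A)$ is a polynomial in $(s,\mu)$ of degree at most $2k_-$ in $\mu$.
\end{lemma}

\begin{proof}
Use primes for first-order perturbations. The eigenvalue problem for $A$ is the
linear system
\[
sX'=\partial_XV\,X'+\sum_j\partial_{g_j}V\,g_j',\qquad
g_j'=\nabla^2L(p_j)\,T_j(X',g_1',\dots,g_{j-1}').
\]
Here $T_j$ is the derivative of $p_j$, or of $v_j$ for a Hessian--vector product.
It does not depend on $H_\pm$. The block of the system belonging to
$(g_1',\dots,g_k')$ is unit lower triangular, with Schur complement $s-A$. So the
whole system has determinant $\det(s-A)$. Its matrix is affine in $\mu$. The
coefficient of $\mu$ has $k_-$ block rows of rank at most two, and its other rows
vanish.
\end{proof}

\begin{lemma}[Root-locus inequality]\label{lem:locus}
Let $p(s,\mu)$ be a polynomial, monic in $s$ and of degree at most $R$ in $\mu$. Let
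$0\le\rho<h$ and $0<\tau<\mu_1<\mu_2$. Suppose that
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $p(s,\mu)\ne0$ whenever $\Re s>-h$ and $\mu\in[-\tau,\tau]$;
\item for each $\mu\in[\mu_1,\mu_2]$, $p(\cdot,\mu)$ has at least $K$ zeros with
$|\Re s|\le\rho$ and $|\Im s|\le\omega$.
\end{enumerate}
Then for every $\Lambda>0$,
\[
R\,(\omega+3\Lambda h)\,\log\frac{8e}{\tau(\mu_1^{-1}-\mu_2^{-1})}
\;\ge\;2K(h-\rho)\arctan\Lambda .
\]
\end{lemma}

The proof is in Appendix~\ref{app:locus}. The model case is the delay equation
$e^{ns}=\mu$. Multiplying $\mu$ by $e^{nh}$ moves its roots to the right by $h$, and
about $n\omega/\pi$ of them lie in the band. The lemma says, roughly, that a
polynomial of degree $R$ in $\mu$ does no better than $R$ such delays.

\subsection{The Hard Losses}

\begin{lemma}\label{lem:hard}
Fix $\beta$, $\kappa$ and $0<a<b<\theta_\kappa$. There is $\tau\in(0,1]$ such that
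the following holds for every $\Lambda\ge4$ and every integer $n\ge n_0(\Lambda)$.
There are symmetric matrices $B_+$ and $B_-(\mu)=B_-(0)+\mu E$, of size at most $2n$
and with $\operatorname{rank}E\le2$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item for $|\mu|\le e^\Lambda$, the pair satisfies~\eqref{eq:class};
\item for $|\mu|\le\tau$, we have $\gamma_1\le(1-\Lambda)/n$;
\item for $\mu=\cosh(\Lambda+v)$ with $|v|\le1/8$, at least $2n(b-a)/\pi-4$ modes
have $|\gamma|\le1/(4n)$.
\end{enumerate}
\end{lemma}

It matters that $\tau$ does not depend on $\Lambda$. The construction, in
Appendix~\ref{app:hard}, makes heavy ball behave like a delay of $n$ steps on the
frequencies $a\le|\theta|\le b$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Exchanging $H_+$ and $H_-$ preserves the class and the modes, so we may assume
$k_-\le k/2$. Choose $0<a<b<\theta_\kappa$ with $b-a\ge(1-\delta/2)\theta_\kappa$.
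Take $\tau$ from Lemma~\ref{lem:hard}, and let $\Lambda\ge4$ be chosen below.

Put $n=\lfloor1/(2\eps)\rfloor$, and suppose first that $n$ is large in terms of
$\Lambda$. Then $1/(4n)\le\eps\le1/(2n)$ and $2n\le d$. Pad the family of
Lemma~\ref{lem:hard} to dimension $d$. By Lemma~\ref{lem:degree},
$p(s,\mu)=\det(s-A)$ has degree at most $k$ in $\mu$.

By (ii) and (F1), hypothesis (a) of Lemma~\ref{lem:locus} holds with
$h=(\Lambda-2)/n$. By (iii) and (F2), hypothesis (b) holds with
\[
\rho=\frac1n,\qquad K\ge\frac{2n(b-a)}\pi-4,\qquad
\mu_1=\cosh(\Lambda-\tfrac18),\qquad\mu_2=\cosh(\Lambda+\tfrac18)\le e^\Lambda .
\]
We have $\mu_1^{-1}-\mu_2^{-1}\ge e^{-\Lambda}/5$ and $3\Lambda h\le12\Lambda^2\eps$.
Hence
\[
k\,(\omega+12\Lambda^2\eps)\;\ge\;
\Bigl(2(b-a)-\frac{4\pi}n\Bigr)\cdot\frac{2\arctan\Lambda}{\pi}\cdot
\frac{\Lambda-3}{\Lambda+\log(40e/\tau)} .
\]
Choose $\Lambda$ large and then $\eps_0$ small, so that the right side is at least
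$(1-\delta)2\theta_\kappa$ for all $\eps\le\eps_0$. The constant
$C=\max\{12\Lambda^2,\pi/\eps_0\}$ also covers $\eps>\eps_0$.
\end{proof}

\begin{remark}
We can allow the query points and the directions $v_j$ at $X^*$ to lie anywhere on
the axis $u=0$, for example at the center of the rod. The answers at $X^*$ still do
not depend on $H_\pm$, and the $\mu$-dependent part of each linearized answer lies in
the range of $E$. The degree in Lemma~\ref{lem:degree} is then at most $2k$, so
Theorem~\ref{thm:lower} holds with $\theta_\kappa$ in place of $2\theta_\kappa$.
\end{remark}

\section{Flows That Attain the Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Fix $\beta,\delta\in(0,1)$ and $\kappa\in(0,\infty]$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item There is $\eps_0>0$ such that for all $0<\eps\le\eps_0$, all $d$ and all
$k\in\{2,6,10,\dots\}$, some $k$-query flow is $(\eps,\omega)$-faithful on
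$\cH_d(\kappa)$ with $k\omega=(1+\delta)\cdot2\theta_\kappa$.
\item For all $\eps>0$ and all $d$, some $(8d+10)$-query flow is
$(\eps,0)$-faithful on $\cH_d(\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For an integer $q\ge1$, write $y\leftarrow f$ when $y$ is the last variable of the
chain
\[
\dot y^{(i)}=q\,(y^{(i-1)}-y^{(i)})\quad(1\le i\le q),\qquad y^{(0)}=f .
\]
The chain has transfer function $(1+s/q)^{-q}$. Two chains joined in a loop, with
linear loop map $G$, have characteristic polynomial proportional to
$\det((1+s/q)^{2q}-G)$.

Both flows contain the \emph{delayed rod}
\[
y_+\leftarrow\Psi(y_-),\qquad y_-\leftarrow\Psi(y_+).
\]
It uses two queries, rests at $y_\pm=z_\pm$, and has linearized loop map $M$. The
case $q=1$ is the endpoint construction of \citet{RCc}, applied to $\Psi$. Define
$\mathsf D_\pm v=\Psi(y_\pm+v)-\Psi(y_\pm)$, and apply it separately to real and
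imaginary parts and to the columns of a matrix. Each real vector $v$ costs one more
query. All further variables will rest at zero, where $\mathsf D_\pm v$ linearizes
to $J_\pm v$. The Jacobian is therefore block diagonal, with one block per loop.

\emph{(a)} By Proposition~\ref{prop:rod}(i), whose proof works for every $d$, we
can choose $\eps_0$ so that all modes with $\gamma\ge-\eps_0$ have
$|\theta|\le\bar\theta:=(1+\delta/2)\theta_\kappa$. Let
$\mathcal A=\{4j\bar\theta/k:j\in\mathbb Z,\ |j|\le(k-2)/4\}$. For each positive
$\alpha\in\mathcal A$, add complex vectors
\[
v_+^\alpha\leftarrow e^{-i\alpha}\,\mathsf D_-v_-^\alpha,\qquad
v_-^\alpha\leftarrow e^{-i\alpha}\,\mathsf D_+v_+^\alpha .
\]
Each such loop costs four queries, so the total is $k$. As a real system it has the
eigenvalues belonging to both $\alpha$ and $-\alpha$. Thus $\det(s-A)$ is
proportional to
\[
\prod_{\alpha\in\mathcal A}\det\bigl((1+s/q)^{2q}-e^{-2i\alpha}M\bigr).
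\]
Given a mode with $\gamma\ge-\eps$, pick $\alpha\in\mathcal A$ with
$|\theta-\alpha|\le2\bar\theta/k$. Assign to it the root
$s=q(e^{(\gamma+i(\theta-\alpha))/q}-1)$ of its own factor. As $q\to\infty$, this
tends to $\gamma+i(\theta-\alpha)$. The convergence is uniform, because
$|\gamma_1|$ is bounded on the class by a constant depending only on $\beta$. This
gives (F2) for large $q$. Every eigenvalue satisfies $|1+s/q|\le e^{\gamma_1/q}$,
so $\Re s\le q(e^{\gamma_1/q}-1)$. This gives (F1) for large $q$.

\emph{(b)} Let $D=2(d+1)$. For each sign $\varsigma=\pm1$, add real $D\times D$
matrices
\[
W^\varsigma\leftarrow\mathsf D_-U^\varsigma,\qquad
U^\varsigma\leftarrow\varsigma\,(\mathsf D_+W^\varsigma)^\top .
\]
The total number of queries is $2+4D=8d+10$. The two loop maps are $\pm G$, where
$GU=(MU)^\top$ and $G^2U=MUM^\top$. Together they contribute the factor
$\det((1+s/q)^{4q}-M\otimes M)$. Each mode $\lambda$ has its own eigenvalue
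$\lambda\bar\lambda=e^{4\gamma}$ of $M\otimes M$, and hence its own real root
$s=q(e^{\gamma/q}-1)$. Again every eigenvalue satisfies $|1+s/q|\le e^{\gamma_1/q}$.
Take $q$ large.
\end{proof}

Combining Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the following.

\begin{corollary}
Fix $\beta\in(0,1)$ and $\kappa>0$. For large $d$ and all $\omega\in[0,1]$, the least
number of queries of a $(1/d,\omega)$-faithful flow on $\cH_d(\kappa)$ is
$\Theta(\min\{d,1/\omega\})$.
\end{corollary}

The flow in part (b) carries a full covariance matrix. At accuracy $1/d$ and
bandwidth zero, no flow can save more than a constant factor of its queries.

\section{Lower Bound for Dimension-Free Flows}\label{sec:free}

Condition (F2) asks for one eigenvalue per mode. For models given by a single
formula, it is enough to ask about the leading mode.

Call a sequence of $k$-query flows, one for each $d$, \emph{dimension-free} if
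\[
\det(s-A)=p_d(s)\,\det\bigl(s-\mathsf A(H_+,H_-)\bigr).
\]
Here $p_d$ does not depend on $H_\pm$, and $\mathsf A$ is a fixed square matrix whose
entries are real polynomials in two noncommuting variables. Rod flow is
dimension-free, by~\eqref{eq:endpoint} below. So are the flows of
Theorem~\ref{thm:upper}(a), since $q$ was chosen independently of $d$.

\begin{theorem}\label{thm:free}
For $\beta,\delta\in(0,1)$ there is $C=C(\beta,\delta)$ with the following property.
Suppose that a dimension-free $k$-query flow satisfies (F1), with some $\eps>0$, on
$\cH_d(\infty)$ for all $d$. Suppose also that, for every pair in $\cH_2(\infty)$
with $\gamma_1=0$, it has at least one eigenvalue with $|\Re s|\le\eps$ and
$|\Im s|\le\omega$. Then $k(\omega+C\eps)\ge(1-\delta)\pi$.
\end{theorem}

The constant $\pi$ is sharp by Theorem~\ref{thm:upper}(a). The hard instance is a
ring of springs whose stiffnesses alternate in the ratio $1:\beta$, with the pattern
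reversed at the other end of the rod. On this ring, heavy ball carries a
disturbance one site per step without loss. The proof, in
Appendix~\ref{app:free}, opens and closes one link.

\section{Extension to Adam}\label{sec:adam}

We take Adam without bias correction:
\begin{gather*}
m_{t+1}=\beta m_t+(1-\beta)\nabla L(w_t),\qquad
\nu_{t+1}=\beta_2\nu_t+(1-\beta_2)\nabla L(w_t)^{\odot2},\\
w_{t+1}=w_t-\eta\,m_{t+1}/(\sqrt{\nu_{t+1}}+\eps_{\rm A}),
\end{gather*}
with $\beta,\beta_2\in(0,1)$ and $\eps_{\rm A}>0$. Scalar Adam uses
$\|\nabla L\|^2$ in place of the componentwise square. We read $\sqrt\nu$ as
$\sqrt{|\nu|}$, so that the update is defined on an open set.

\begin{theorem}\label{thm:adam}
For scalar and per-component Adam, with any such hyperparameters,
Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:free} hold for the quartic
test losses~\eqref{eq:adamloss}. Now $H_\pm$ are the preconditioned transverse
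Hessians, the constants may depend on all hyperparameters, and
Theorem~\ref{thm:upper}(b) uses at most $12d+14$ queries.
\end{theorem}

Appendix~\ref{app:adam} constructs a two-cycle that is stable along the rod and has
the transverse linearization of heavy ball.

\section{Conclusion}

\paragraph{Limitations.} Our results are local and worst-case. They do not show that
neural networks realize the hard Hessians. Definition~\ref{def:flow} excludes models
that call an eigensolver or whose rest state depends on the transverse Hessians,
and so it does not cover central flow. The constant $2\theta_\kappa$ is sharp for
Definition~\ref{def:faithful}, but the flows that attain it also have weakly damped
eigenvalues outside the band. Forbidding these can only raise the cost. We do not
claim that those flows track the iterates far from the cycle. For per-component
Adam, the transverse preconditioner in our example equals $\eps_{\rm A}$.

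\paragraph{Future work.} Nesterov momentum and NAdam do not have the product
structure~\eqref{eq:pencil} and need other hard instances, although
Lemmas~\ref{lem:degree} and~\ref{lem:locus} still apply. The optimal number of
queries is also open when both $\omega$ and $1/d$ are much smaller than $\eps$.
Finally, $\kappa$ can be estimated from Hessian--vector products at two consecutive
iterates, and it would be useful to know its size during training.

\appendix

\section{Rod Flow near a Two-Cycle}\label{app:rod}

We prove Proposition~\ref{prop:rod}.

\paragraph{(i)} The left side is $|\Im\sigma(s)|$ for $s=\gamma+i\theta$, and it
vanishes when $\lambda=-\beta$. For any other mode, $\sigma(s)$ is an eigenvalue of
$G=\bigl(\begin{smallmatrix}0&B_+\\B_-&0\end{smallmatrix}\bigr)$, because
$\det(\sigma-G)=\det(\sigma^2-B_+B_-)$. Therefore
\[
|\Im\sigma(s)|\le\tfrac12\|G-G^\top\|=\tfrac12\|B_+-B_-\|\le\kappa(1-\beta).
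\]

\paragraph{(ii)} We split perturbations as in the analysis of the quartic loss in
\citet{RCb}. A symmetric perturbation of $\Sigma$ can be written uniquely as
$\Delta'\otimes\Delta+\Delta\otimes\Delta'+\Sigma_\perp$ with $\Sigma_\perp\Delta=0$.
To first order it changes $\Delta$ by $\Delta'$. At rest $\Phi_\pm=\mp2\Delta$, so
the linearized equations are
\[
\frac{d\bar z'}{dt}=\tfrac12(\Phi_+'+\Phi_-'),\qquad
\frac{d\Delta'}{dt}=\tfrac12(\Phi_-'-\Phi_+')-2\Delta',\qquad
\frac{d\Sigma_\perp}{dt}=-2\Sigma_\perp .
\]
Put $y_\pm=\bar z'\pm\Delta'$, so that $\Phi_\pm'=(J_\pm-I)y_\pm$. Then
\begin{equation}\label{eq:endpoint}
\dot y_+=J_-y_--y_+,\qquad\dot y_-=J_+y_+-y_- .
\end{equation}
The characteristic polynomial of this system is $\det((1+s)^2-M)$.

\paragraph{(iii)} By (i), undamped modes have $|\theta|\le\theta_\kappa$. Conversely,
write $\sigma(s)=a+ib$ and take
\[
B_\pm=\begin{pmatrix}a&\pm b\\\pm b&-a\end{pmatrix},
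\]
padded with zeros. Then $\|B_\pm\|=|\sigma(s)|$ and $\|B_+-B_-\|=2|b|$. The
eigenvalues of the $2\times2$ product are $(a\pm ib)^2$. So the modes are $e^{2s}$,
$\beta^2e^{-2s}$, their conjugates, and $-\beta$. Note that
\begin{equation}\label{eq:ellipse}
|\sigma(i\theta)|^2=1+\beta^2+2\beta\cos2\theta,\qquad
\Im\sigma(i\theta)=(1-\beta)\sin\theta .
\end{equation}
Hence $s=i\theta_\kappa$ gives a pair in the class with error $1-\cos\theta_\kappa$.
For $0<\theta<\theta_\kappa$, both inequalities in~\eqref{eq:class} are strict at
$s=i\theta$. They persist at $s=\gamma+i\theta$ for small $\gamma>0$. The cycle is
then unstable, while $e^\gamma\cos\theta<1$ puts all eigenvalues of rod flow in the
open left half-plane. \qed

\section{The Root-Locus Inequality}\label{app:locus}

We prove Lemma~\ref{lem:locus}.

\paragraph{Step 1: Map the branches into the disc.} For $\Re s>-h$, factor
\[
\frac{p(s,\mu)}{p(s,0)}=\prod_{j=1}^R\bigl(1-\mu\zeta_j(s)\bigr).
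\]
The $\zeta_j(s)$ are the roots of the monic polynomial $\zeta^Rp(s,1/\zeta)/p(s,0)$,
whose coefficients are holomorphic in $s$. By (a), they lie in
$\mathcal D=\CC\setminus\{\zeta\in\R:|\zeta|\ge1/\tau\}$. If $\psi$ is holomorphic on
$\mathcal D$, then $\prod_j\psi(\zeta_j(s))$ is holomorphic in $s$, since the power
sums of the $\psi(\zeta_j(s))$ are locally given by contour integrals. The function
\[
\phi(\zeta)=\frac{\tau\zeta}{1+\sqrt{1-\tau^2\zeta^2}}
\]
maps $\mathcal D$ conformally onto the unit disc, and $\phi'\ge\tau/2$ on $[0,1/\tau)$.

\paragraph{Step 2: Apply the Schwarz lemma.} Fix $\mu\in[\mu_1,\mu_2]$, let
$\alpha=\phi(1/\mu)\in(0,1)$, and set
\[
\Theta(s)=\prod_{j=1}^R\frac{\phi(\zeta_j(s))-\alpha}{1-\alpha\,\phi(\zeta_j(s))}.
\]
This is holomorphic and bounded by $1$ on $\Re s>-h$. Each factor is $1-\mu\zeta_j$
times a holomorphic function of $\zeta_j$. So $\Theta$ is a holomorphic multiple of
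$p(\cdot,\mu)$, and it vanishes, with multiplicity, at the zeros $s_1,\dots,s_K$
given by (b). Dividing by the Blaschke factors of the half-plane gives
$|\Theta(s)|\le\prod_l|s-s_l|/|s+2h+\bar s_l|$. The denominators in $\Theta$ have
modulus at most $2$, so
\begin{equation}\label{eq:green}
\sum_{l=1}^K\log\frac{|s+2h+\bar s_l|}{|s-s_l|}
\;\le\;\sum_{j=1}^R\log\frac2{|\phi(\zeta_j(s))-\alpha|}.
\end{equation}
Every term on both sides is nonnegative.

\paragraph{Step 3: Integrate over frequency.} Integrate~\eqref{eq:green} over $s=iy$
with $|y|\le\omega+3\Lambda h$. With $x_l=\Re s_l$, the $l$th term on the left
contributes at least
\[
\int_{-3\Lambda h}^{3\Lambda h}\frac12\log\frac{y^2+(2h+x_l)^2}{y^2+x_l^2}\,dy
=\int_{|x_l|}^{2h+x_l}2\arctan\frac{3\Lambda h}{c}\,dc
\;\ge\;4(h-\rho)\arctan\Lambda .
\]
Here we used $2h+x_l\le3h$ and $2h+x_l-|x_l|\ge2(h-\rho)$.

\paragraph{Step 4: Average over the gain.} As $\mu$ ranges over $[\mu_1,\mu_2]$,
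$\alpha$ covers an interval $I$ of length $|I|\ge\frac\tau2(\mu_1^{-1}-\mu_2^{-1})$.
For any $w\in\CC$,
\[
\frac1{|I|}\int_I\log\frac2{|w-\alpha|}\,d\alpha\le\log\frac{4e}{|I|},
\]
with equality when $w$ is the midpoint of $I$. The $\zeta_j(s)$ do not depend on
$\alpha$. Averaging Step~3 over $\alpha\in I$ and using Tonelli's theorem gives
\[
4K(h-\rho)\arctan\Lambda\le2(\omega+3\Lambda h)\,R\,\log(4e/|I|),
\]
which implies the lemma. \qed

\section{Construction of the Hard Losses}\label{app:hard}

We prove Lemma~\ref{lem:hard}. For real square matrices $Y$ and $Z$ of the same
size, define
\begin{equation}\label{eq:bipartite}
B_+=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad
B_-=\begin{pmatrix}0&Z^\top\\Z&0\end{pmatrix}.
\end{equation}
Then $\|B_+\|=\|Y\|$, $\|B_-\|=\|Z\|$ and $\|B_+-B_-\|=\|Y^\top-Z\|$. A rank-one
change of $Z$ changes $B_-$ by rank two. Since
$B_+B_-=\operatorname{diag}(YZ,(ZY)^\top)$, we also have
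\begin{equation}\label{eq:square}
\det(\xi-B_+B_-)=\det(\xi-YZ)^2 .
\end{equation}

\paragraph{Step 1: A contour and a target function.} By~\eqref{eq:ellipse}, we can
fix $c>0$ with $c<a$, $b+c<\pi/2$ and $\beta e^{2c}<1$, such that on
\[
\Omega=\{s:|\Re s|\le c,\ a-c\le|\Im s|\le b+c\}
\]
we have
\begin{equation}\label{eq:slack}
\max_\Omega|\sigma|<1+\beta,\qquad\max_\Omega|\Im\sigma|<\kappa(1-\beta).
\end{equation}
From now on $n$ is large in terms of $\Lambda$; in particular $\Lambda/n\le c/2$. The
constants in $O(\cdot)$ depend only on $\beta,a,b,c$.

Choose integer multiples $a_n\in[a-c,a-c/2]$ and $b_n\in[b+c/2,b+c]$ of $\pi/n$. Let
$\Gamma$ be the positively oriented boundary of the two rectangles
$\{|\Re s|\le c,\ a_n\le|\Im s|\le b_n\}$. Put
\[
F(s)=\frac1{\cosh(ns+\Lambda)}.
\]
Its poles are $p=(-\Lambda+i\pi(j+\frac12))/n$ for $j\in\mathbb Z$, with residues
$r_p=(-1)^j/(in)$. Let $\cP$ be the set of poles inside $\Gamma$. It is closed under
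conjugation, $r_{\bar p}=\overline{r_p}$, and $|\cP|=2n(b_n-a_n)/\pi\le n$.

On the horizontal sides of $\Gamma$ we have $|F(s)|=1/\cosh(n\Re s+\Lambda)$. On the
vertical sides we have $|F|\le1/\sinh(nc/2)$. Hence
\begin{equation}\label{eq:small}
\int_\Gamma|F|\,|ds|=O(1/n),\qquad\int_\Gamma|F|^2\,|ds|=O(1/n).
\end{equation}

\paragraph{Step 2: The matrices.} Give $\CC^{\cP}$ the quotient norm
\[
\|v\|=\inf\bigl\{\|\psi\|_{L^2(\Gamma)}:\psi\text{ entire},\ \psi|_{\cP}=v\bigr\}.
\]
By Cauchy's formula, evaluation at a point of $\cP$ is bounded in $L^2(\Gamma)$. So
this is a norm, and as a quotient of an inner product norm it comes from an inner
product. Multiplication by an entire function $\psi$ acts on $\CC^{\cP}$ with norm
at most $\max_\Gamma|\psi|$.

Let $Y$ be multiplication by $\sigma$. Then $\|Y\|\le\max_\Omega|\sigma|$. For real
$y$ we also have $\|e^{iyY}\|\le\exp(|y|\max_\Omega|\Im\sigma|)$. Differentiating
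$\|e^{iyY}v\|^2$ at $y=0$ from both sides gives
\[
\|Y-Y^*\|\le2\max_\Omega|\Im\sigma| .
\]
Let $v_0=2\sigma'|_{\cP}$, so that $\|v_0\|=O(1)$. Let $\ell(v)=\sum_{p\in\cP}r_pv(p)$.
Whenever $\psi|_{\cP}=v$, we have $\ell(v)=\frac1{2\pi i}\oint_\Gamma\psi F$. So
$\|\ell\|=O(n^{-1/2})$ by~\eqref{eq:small}.

The map $v\mapsto(p\mapsto\overline{v(\bar p)})$ is an antilinear isometric
involution. It commutes with $Y$, fixes $v_0$, and conjugates the values of $\ell$.
In an orthonormal basis of vectors fixed by it, $Y$, $v_0$ and $\ell$ are real. We
use~\eqref{eq:bipartite} with this $Y$ and with
\[
Z_\mu=Y+\mu\,v_0\ell^\top .
\]
For $|\mu|\le e^\Lambda$, the added term has norm $O(e^\Lambda n^{-1/2})$. The strict
inequalities~\eqref{eq:slack} now give (i) for large $n$.

Since $Yv_0=\xi'|_{\cP}$, the formula for a rank-one update gives
\begin{equation}\label{eq:loop}
\det(\xi(s)-YZ_\mu)=\bigl(1-\mu f(s)\bigr)\prod_{p\in\cP}\bigl(\xi(s)-\xi(p)\bigr),
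\qquad f(s)=\sum_{p\in\cP}\frac{r_p\,\xi'(p)}{\xi(s)-\xi(p)} .
\end{equation}
We will use the factorization
\begin{equation}\label{eq:factor}
\xi(s)-\xi(\zeta)=(e^{2s}-e^{2\zeta})(1-\beta^2e^{-2s-2\zeta}).
\end{equation}
Its second factor has modulus at least $1-\beta^2e^{4c}>0$ when $\Re s,\Re\zeta\ge-c$.

\paragraph{Step 3: Small gain.} Suppose $\Re s\ge(1-\Lambda)/n$, and let
$\zeta=-\Lambda/n+iy$ with $|y|\le\pi/2$. Then $\Re(s-\zeta)\ge1/n$.
By~\eqref{eq:factor} and the identity
$|re^{2i\vartheta}-1|^2=(r-1)^2+4r\sin^2\vartheta$,
\[
|\xi(s)-\xi(\zeta)|\ge c_1\bigl(1/n+|\sin(y-\Im s)|\bigr),
\]
where $c_1>0$ depends only on $\beta$ and $c$. The functions $\xi'$ and $\xi''$ are
bounded for $|\Re\zeta|\le c$. So $y\mapsto\xi'(\zeta)/(\xi(s)-\xi(\zeta))$ has
supremum $O(n)$, and its total variation is
\[
O\Bigl(\int_{-\pi/2}^{\pi/2}\bigl(1/n+|\sin y|\bigr)^{-2}dy\Bigr)=O(n).
\]
In each rectangle the residues alternate in sign, so their partial sums have modulus
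at most $1/n$. Summation by parts gives $|f(s)|\le C_1$, with $C_1$ independent of
$s$, $n$ and $\Lambda$.

Set $\tau=\min\{1,1/(2C_1)\}$. For $|\mu|\le\tau$, the determinant~\eqref{eq:loop} has
no zero with $\Re s\ge(1-\Lambda)/n$. The modes at $-\beta$ have growth rate
$\frac12\log\beta<-c$. This proves (ii).

\paragraph{Step 4: Large gain.} Let $\mu=\cosh(\Lambda+v)$ with $|v|\le1/8$. Then
$1-\mu F$ vanishes at $s_j=(v+2\pi ij)/n$. At least $n(b-a)/\pi-2$ of these points
have $a\le|\Im s_j|\le b$. Around each of them take the closed disc of radius
$1/(8n)$. For large $n$, these disjoint discs lie inside $\Gamma$, at distance at
least $c/4$ from it. They contain no pole of $F$ or $f$.

Let $s$ lie in one of the discs. By~\eqref{eq:factor}, $\xi(s)-\xi(\zeta)$ has just
one zero $\zeta\in\Omega$, the simple zero $\zeta=s$, and it is uniformly bounded away
from zero on $\Gamma$. The residue theorem and~\eqref{eq:small} give
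\[
f(s)-F(s)=\frac1{2\pi i}\oint_\Gamma
\frac{F(\zeta)\,\xi'(\zeta)}{\xi(s)-\xi(\zeta)}\,d\zeta=O(1/n).
\]
On the boundary of the disc,
\[
1-\mu F(s)=1-\frac{\cosh(\Lambda+v)}{\cosh(\Lambda+v+w)},\qquad
w=n(s-s_j),\quad|w|=\tfrac18 .
\]
This never vanishes, so by compactness its modulus has a positive lower bound that
depends only on $\Lambda$. For large $n$, Rouch\'e's theorem gives a zero of
$1-\mu f$ in each disc.

These zeros have $|\Re s|\le1/(4n)$ and $|\Im s|<\pi/2$, so they give distinct
multipliers $e^{2s}$. By~\eqref{eq:pencil} and~\eqref{eq:square}, each has
multiplicity at least two. This proves (iii). \qed

\section{Dimension-Free Flows}\label{app:free}

We prove Theorem~\ref{thm:free}. Choose $\Lambda\ge4$ with
$(1-3/\Lambda)\arctan\Lambda\ge(1-\delta)\pi/2$. By enlarging $C$, we may assume
$\Lambda\eps<\min\{1,\frac12\log(1/\beta)\}$. Then $r=e^{-2\Lambda\eps}$ lies in
$(\beta,1)$. We work in dimension $d=2n$ and let $n\to\infty$ with everything else
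fixed. As before, in each dimension we may assume $k_-\le k/2$.

\paragraph{Step 1: The ring.} Let $U$ be the cyclic shift $e_j\mapsto e_{j+1}$ on
$\R^n$. Use~\eqref{eq:bipartite} with
\[
Y=I+\beta U^{-1},\qquad Z_\mu=U+\beta I+(\mu-1)e_1e_n^\top .
\]
For $|\mu|\le1$ this pair lies in $\cH_{2n}(\infty)$. Write
$\tilde\lambda=\beta^2/\lambda$ and $\xi=\lambda+2\beta+\tilde\lambda$. Then
$\xi-YZ_1=(\lambda-U)(I-\tilde\lambda U^{-1})$. Its determinant is
$(\lambda^n-1)(1-\tilde\lambda^n)$, and for $|\lambda|>1$ its inverse is
\[
\frac1{\lambda-\tilde\lambda}\Bigl(\sum_{j\ge0}\lambda^{-j}U^j
+\sum_{j\ge1}\tilde\lambda^jU^{-j}\Bigr).
\]
Since $Ye_1=e_1+\beta e_n$, the formula for a rank-one update gives
\begin{align*}
\det(\xi-YZ_\mu)
&=(\lambda^n-1)(1-\tilde\lambda^n)\Bigl[1-\frac{\mu-1}{\lambda-\tilde\lambda}
\Bigl(\frac{\lambda+\beta\lambda^n}{\lambda^n-1}
+\frac{\tilde\lambda+\beta\tilde\lambda^n}{1-\tilde\lambda^n}\Bigr)\Bigr]\\
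&=\frac{\lambda-\mu\beta}{\lambda-\beta}\,\lambda^n
+\frac{\mu\lambda-\beta}{\lambda-\beta}\,\tilde\lambda^n-\mu-\beta^{2n}.
\end{align*}
This is an identity of rational functions, so it also holds for $|\lambda|\ge r$.

\paragraph{Step 2: The open link.} Let $c_0=(r-\beta)/(r+\beta)$ and $\tau=c_0r^n/2$.
For $|\lambda|\ge r$ and $|\mu|\le\tau$, the determinant has modulus at least
$c_0r^n-\beta^n/c_0-\tau-\beta^{2n}$. This is positive for large $n$. So
$\gamma_1\le-\Lambda\eps$, and (F1) gives hypothesis (a) of Lemma~\ref{lem:locus}
with $h=(\Lambda-1)\eps$.

\paragraph{Step 3: The closed link.} At $\mu=1$, the Fourier transform splits $B_\pm$
simultaneously into $n$ Hermitian $2\times2$ blocks with zero diagonal. A fixed
unitary conjugation, taking the two off-diagonal Pauli matrices to the two real
ones, makes all blocks real and symmetric. Each pair of blocks lies in
$\cH_2(\infty)$. Its modes are an $n$th root of unity $\zeta$, the number
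$\beta^2/\zeta$, their conjugates, and $-\beta$. So it has $\gamma_1=0$.

By hypothesis, the flow for each such pair has an eigenvalue in the box
$|\Re s|\le\eps$, $|\Im s|\le\omega$. This is not a root of $p_2$, because (F1) at
$B_\pm=0$ puts those roots in $\Re s<-h$. It is therefore an eigenvalue of the real
matrix $\mathsf A$ evaluated at that pair. Choose one for each block, and let
$n_\R$ be the number of real choices. The others come with their conjugates.
Evaluation of $\mathsf A$ respects direct sums and unitary conjugation. So on the
ring, $\mathsf A$ has at least $2n-n_\R$ eigenvalues in the box, and at least $n_\R$
in the interval $[-\eps,\eps]$.

\paragraph{Step 4: A short interval of gains.} Let $\mathsf A$ have size $Q$. At
$\mu=1$, its value on the ring is unitarily block diagonal, with uniformly bounded
blocks of size $2Q$. By Cramer's rule, its resolvent has norm $O(n^{4Q})$ at distance
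at least $n^{-2}$ from its spectrum. For $\mu\in[1-e^{-\sqrt n},1]$, the matrix changes
by $O(e^{-\sqrt n})$ in norm. So for large $n$, its eigenvalues stay in the union of
the discs of radius $n^{-2}$ around the $2Qn$ original ones. Each component of this
union has diameter $O(1/n)$, and by continuity it keeps its number of eigenvalues.

Hypothesis (b) of Lemma~\ref{lem:locus} thus holds on this interval with
$\rho=2\eps$, in two ways. We may take $K=2n-n_\R$ with bandwidth $\omega+\eps$, or
$K=n_\R$ with bandwidth $\eps$. In both cases $R=k$, and the logarithm in the lemma is
$2n\Lambda\eps+O(\sqrt n)$. Adding the two inequalities gives
\[
k\bigl(\omega+(2+6\Lambda^2)\eps\bigr)\bigl(2n\Lambda\eps+O(\sqrt n)\bigr)
\;\ge\;4n(\Lambda-3)\,\eps\arctan\Lambda .
\]
Divide by $2n\Lambda\eps$ and let $n\to\infty$. \qed

\section{Adam}\label{app:adam}

We prove Theorem~\ref{thm:adam}. Put $P=1+\eps_{\rm A}$,
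$\varrho=(1-\beta)/(1+\beta)$ and $x_0=\eta\varrho/(2P)$. For a small $c>0$, choose
$L_0(x)=a_2x^2+a_4x^4$ with $L_0'(x_0)=1$ and $L_0''(x_0)=c$. The test loss is
\begin{equation}\label{eq:adamloss}
L(x,u)=L_0(x)+\frac{P_u}4\,u^\top
\Bigl[\Bigl(1+\frac x{x_0}\Bigr)H_++\Bigl(1-\frac x{x_0}\Bigr)H_-\Bigr]u ,
\end{equation}
where $P_u=P$ for scalar Adam and $P_u=\eps_{\rm A}$ for per-component Adam.
Substitution shows that
\[
x_t=(-1)^tx_0,\qquad m^x_{t+1}=(-1)^t\varrho,\qquad\nu^x_t=1
\]
is a two-cycle, with all $u$-components of the state equal to zero. For scalar Adam,
$\nu^x$ denotes the single second moment. The cycle and its gradients do not depend
on $H_\pm$.

\paragraph{Transverse directions.} The $u$-components of the gradient and the momentum
vanish on the cycle. So their squares do not enter the linearized second moment, and
changes of the preconditioner do not enter the linearized $u$-update. In the
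per-component case, $m/(\sqrt{|\nu|}+\eps_{\rm A})=m/\eps_{\rm A}+O(|m|\sqrt{|\nu|})$,
so the update is differentiable on the cycle. After dividing $m^u$ by $P_u$, the
$(u,m^u)$ block is exactly that of heavy ball with Hessians $H_\pm$. The variables
$\nu^u$, when present, contribute the multiplier $\beta_2^2$.

\paragraph{Along the rod.} Use primes for perturbations of $(x,m^x,\nu^x)$, and set
$v_{t+1}=(-1)^t\nu'_{t+1}/2$. The linearization becomes time-invariant:
\begin{gather*}
m'_{t+1}=\beta m'_t+(1-\beta)c\,x'_t,\qquad
v_{t+1}=-\beta_2v_t+(1-\beta_2)c\,x'_t,\\
x'_{t+1}=x'_t-\frac\eta P\Bigl(m'_{t+1}-\frac\varrho P\,v_{t+1}\Bigr).
\end{gather*}
At $c=0$ its eigenvalues are $1$, $\beta$ and $-\beta_2$. The derivative in $c$ of the
simple eigenvalue $1$ is
\[
-\frac\eta P\Bigl(1-\frac\varrho P\cdot\frac{1-\beta_2}{1+\beta_2}\Bigr)<0 .
\]
Fix $c>0$ small enough that all three eigenvalues lie in the open unit disc.

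\paragraph{Conclusion.} The modes of Adam are therefore the roots of
$\det((\lambda+\beta)^2I-\lambda B_+B_-)$, together with modes whose growth rates are at
most some $-\gamma_0<0$ that is independent of $H_\pm$ and $d$. This is all that the
proofs used about the factor $(\lambda+\beta)^2$ in~\eqref{eq:pencil}. They apply
unchanged once we also require $\Lambda/n<\gamma_0$ in Theorem~\ref{thm:lower},
$\eps_0<\gamma_0$ in Theorem~\ref{thm:upper}(a), and $\Lambda\eps<\gamma_0$ in
Theorem~\ref{thm:free}. In Theorem~\ref{thm:upper}(b), the optimizer state has
dimension $D\le3(d+1)$, so $2+4D\le12d+14$. \qed

\end{document}
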